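# THE TIME-WEIGHTED VARIANCE OF AN OPTIMAL POLICY DETERMINES THE REGRET OF REINFORCEMENT LEARNING WITH ABSTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We identify the quantity that governs regret in episodic reinforcement learning (RL) when the agent may quit an episode for a fallback reward. It is the *time-weighted variance* $D^\star$ of an optimal policy, in which return variance resolved at step $h$ is counted $h$ times. With $S$ states, $A$ actions and horizon $H$, the minimax regret over instances with $D^\star\le D$ is $\widetilde\Theta(\min\{HK,\sqrt{SAKD}+SAH^2\})$ for every number of episodes $K$. The variances of all other policies are unrestricted. Our algorithm subtracts a variance term where optimistic algorithms add one.

For a fallback that pays a constant rate, we deduce a threshold at the third moment. If the optimal episode length has $p$-th moment at most $m^p$, with $1\le p\le3$, the minimax regret at long horizons is $\widetilde\Theta(\min\{Km,(SA)^{\frac{p-1}{p+1}}(Km^p)^{\frac2{p+1}}\})$. A bounded expected length therefore gives no sublinear regret, and three moments are needed for $\sqrt K$ regret. We also determine the price of not knowing $D$, prove a tuning-free interaction-dependent bound with no additive term, and extend the main upper bound to general model classes.

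## 1 INTRODUCTION

The option to decline a decision has been studied in prediction since Chow (1970). In sequential tasks it becomes the option to stop midway and accept a fallback reward.

Anonymous (2026) formalized this option for time-inhomogeneous tabular Markov decision processes (MDPs) and asked how and when it helps learning. They proved regret $\widetilde O(H^{3/2}\sqrt{SAN_{\rm int}}+S^2AH^3)$, where $N_{\rm int}$ is the number of interactions. They proposed two measures of difficulty: the expected length $d^\star$ of an optimal episode and the minimum action gap.

These measures leave much unexplained. A long episode whose outcome is settled in its first steps should be easy. A policy that usually stops at once, but occasionally makes a long and valuable run, may be hard. Moreover, every upper bound in that work grows polynomially with $H$, even when good policies almost never come near the horizon. We therefore ask:

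*Which property of an optimal policy determines the regret, however long and noisy the other policies are?*

The answer is how long the outcome of that policy stays in doubt. We measure this by summing, over all steps, the variance of the return that is still unresolved. Table 1 compares the resulting bounds with earlier ones.

**Table 1:** Regret bounds for returns in $[0,H]$, omitting logarithms and the trivial bound $HK$. The quantity var involves a maximum over all policies.

| Method | Prior knowledge | Regret | Reference |
|---|---|---|---|
| UCBVI-AG | none | $H^{3/2}\sqrt{SAN_{\rm int}}+S^2AH^3$ | Anonymous (2026) |
| MVP | none | $\sqrt{SAHK\,\mathrm{var}}+SAH^2$ | Zhang et al. (2024) |
| Algorithm 1, penalized | $D^\star\le D$ | $\sqrt{SAKD}+SAH^2$ | Corollary 1 |
| Algorithm 1, optimistic | none | $H\sqrt{SAN_{\rm int}}$ | Theorem 2 |
| Lower bound | $D^\star\le D$ | $\sqrt{SAKD}+SAH^2$ | Theorem 5 |

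- **Policy-dependent Upper Bound (Theorems 1 and 4).** Regret against any policy is controlled by the time-weighted variance of that policy alone. To our knowledge this is new for unknown transitions even without abstention.
- **Interaction-dependent Upper Bound (Theorem 2).** A tuning-free variant improves the leading term of Anonymous (2026) by $\sqrt H$ and removes the additive term.
- **The Third-moment Threshold (Theorems 3 and 6).** For constant-rate fallbacks, we find the minimax regret under a bound on any moment $p\in[1,3]$ of the optimal episode length.
- **Lower Bounds (Theorems 5 and 7).** The dependence on $D$ is optimal for every $K$. So is the loss from tuning to the wrong $D$.

## 2 RELATED WORKS

**Sequential decisions with abstention.** Our model is that of Anonymous (2026). Davidov et al. (2026) study when a language model should quit reasoning, and Goel et al. (2026) study stopping in imitation learning. Our hard instances modify the tree construction of Domingues et al. (2021), which Anonymous (2026) also use.

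**Regret analysis for tabular RL.** The worst-case rate $\sqrt{SAH^3K}$ goes back to Azar et al. (2017). Zamir et al. (2026) remove its logarithmic factors for large $K$, and Zhang et al. (2024) attain it for every $K$ up to logarithms. The variance-dependent bounds of Zanette & Brunskill (2019), Zhou et al. (2023), Zhang et al. (2024) and, for linear MDPs, Zhao et al. (2026) use a worst-case variance or the variance along the learner's own trajectories. They need no tuning, but they can be large when only suboptimal policies are noisy. The horizon-free bounds of Zhang et al. (2021) and Zhou et al. (2026) concern time-homogeneous dynamics. In our model every step brings new unknown parameters.

**Ideas that we build on.** Second-order penalties give comparator-dependent bounds in prediction (Cesa-Bianchi et al., 2007), supervised learning (Maurer & Pontil, 2009) and bandits (Wei & Luo, 2018). Chen et al. (2021) use a penalty that grows with the step index for shortest paths with known transitions. Lattimore (2015) found the analogue of Theorem 7 for bandits.

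Our $1/n$ bonus and the use of a quadratic correction follow Lee & Oh (2025). Monotone backups come from Zhang et al. (2021), and geometric update stages from Zhang et al. (2020). Our union bound over update histories adapts the "profiles" of Zhang et al. (2024). Applied directly, their argument would charge the first few steps for the complexity of the whole horizon. The new step here is to split the horizon into dyadic blocks and limit the information that passes between them.

## 3 PRELIMINARIES

**Notations.** We write $C,c>0$ for absolute constants. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(SAHK/\delta)$. For a distribution $\mu$ and a function $f$ on states, $\mu f$ is the mean, $\mathrm{Var}_\mu(f)$ is the variance, and
$$M_\eta(\mu,f):=\mu f-\eta\,\mathrm{Var}_\mu(f).$$

**MDP with Abstention.** Episodes start at a fixed state $s_1$. At step $h\in[H]$ in state $s$, the agent either abstains or interacts. Abstaining pays $G_h(s)$ and ends the episode. Interacting with a base action $a$ pays $r_h(s,a)$ and leads to a state drawn from $P_h(\cdot\mid s,a)$. An episode that reaches step $H+1$ pays $G_{H+1}(s_{H+1})$. For a triple $z=(h,s,a)$ we write $r_z$ and $P_z$.

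The functions $r,G\ge0$ are known and $P$ is unknown. Policies are deterministic and Markov. We denote the value of $\pi$ by $V^\pi_h$ and the optimal values by $V^\star_h$ and $Q^\star$. The agent knows a number $B$ with $V_h^\star(s)\le B$ for all $h$ and $s$.

The *standard scaling* of Anonymous (2026) is $r_h\le1$, $G_h\le H-h+1$ and $B=H$. A *constant-rate fallback* is its special case $G_h(s)=(H-h+1)r_{\rm abs}$ with $r_{\rm abs}\in[0,1]$. Taking $G=0$ recovers ordinary episodic RL.

We write $X$ for the return of an episode and $\tau$ for its number of interactions. Thus $d^\star$ is the largest value of $\mathbb E_\pi\tau$ among optimal policies.

**Regret.** If the agent plays $\pi^1,\dots,\pi^K$, then
$$\mathrm{Reg}(K;\pi):=\sum_{k=1}^K\big(V_1^\pi(s_1)-V_1^{\pi^k}(s_1)\big),\qquad \mathrm{Reg}(K):=\max_\pi\mathrm{Reg}(K;\pi).$$
The total number of interactions in these episodes is $N_{\rm int}$.

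## 4 ALGORITHM

Set
$$L=\log\frac{13SAHK^2}{\delta},\qquad J=\lfloor\log_2H\rfloor+1,\qquad \bar\eta=\frac1{24B},\qquad \gamma=\frac1{192J}.$$
For $0\le j<J$, *block* $j$ is the set of steps $I_j=\{2^j,\dots,2^{j+1}-1\}\cap[H]$.

**Mean–Variance Backups.** Let $\hat\mu$ be the empirical distribution of $n$ next states. The *penalized mode* has a parameter $\lambda>0$ and uses
$$\mathcal T_h(\hat\mu,n,f)=M_{\eta_h}(\hat\mu,f)+\frac{2L}{\eta_hn},\qquad \eta_h=\min\{\lambda2^j,\bar\eta\}\quad(h\in I_j).$$
It subtracts variance, and it charges more for variance that occurs later. The *optimistic mode* has no parameter and uses
$$\mathcal T_h(\hat\mu,n,f)=\min_{\eta\in\mathcal E}\Big\{M_{-\eta}(\hat\mu,f)+\frac{2L}{\eta n}\Big\},\qquad \mathcal E=\{2^{-i}\bar\eta:0\le i\le\lceil\log_2K\rceil\}.$$
Samples are used in disjoint batches. Batch $b\ge0$ of a triple $z$ consists of its visits numbered $2^b,\dots,2^{b+1}-1$. Its empirical distribution is $\hat P_{z,b}$.

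**Posted Values.** A block never reads the current values of the next block. It reads a rounded copy that is rarely refreshed. For $1\le j<J$, let $W_j$ be this *posted* copy of $V_{2^j}$. The continuation value used at step $h$ is
$$f_{h+1}=\begin{cases}G_{H+1}&\text{if }h=H,\\ W_j&\text{if }h+1=2^j\le H,\\ V_{h+1}&\text{otherwise.}\end{cases}$$
The entry $W_j(s)$ is refreshed after the arrivals at $(2^j,s)$ numbered $i_1=1$ and $i_{u+1}=\lceil(1+\gamma)i_u\rceil$.

**Algorithm 1** Blockwise Mean–Variance Value Iteration with Abstention

Initialize $Q\equiv B$ and $W_j\equiv B$. At all times let $V_h(s)=\max\{G_h(s),\max_aQ(h,s,a)\}$. For $k=1,\dots,K$:

1. Play one episode. At $(h,s)$, abstain if $G_h(s)\ge\max_aQ(h,s,a)$. Otherwise take a maximizing action.
2. Go through the triples that have just completed a batch, one at a time. Make the new batch *current*, then run Sweep on the block of that triple.
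3. Go through the pairs $(2^j,s)$, $1\le j<J$, whose arrival count has just reached some $i_u$. Set $W_j(s)$ to $V_{2^j}(s)$ rounded up to a multiple of $B/K$, then run Sweep on block $j-1$.

*Sweep on block $j$.* For $h\in I_j$ in decreasing order, and each $z=(h,s,a)$ that has a current batch $b$, set
$$Q(z)\leftarrow\min\{Q(z),\ r_z+\mathcal T_h(\hat P_{z,b},2^b,f_{h+1})\}.$$

The algorithm runs in polynomial time. All its values lie in $[0,B]$, each $V_h(s)$ is nonincreasing over time, and $W_j\ge V_{2^j}$.

## 5 REGRET UPPER BOUNDS

**Definition 1 (Time-weighted Variance).** Let $\mathcal F_t$ be the history of an episode up to the state at step $t$, and let $z_h$ be the triple played at step $h$. Define
$$D(\pi):=\sum_{t=1}^H\mathbb E_\pi\big[\mathrm{Var}_\pi(X\mid\mathcal F_t)\big]=\mathbb E_\pi\sum_{h=1}^{\tau}h\,\mathrm{Var}_{P_{z_h}}(V^\pi_{h+1}).$$
Let $D^\star$ be the minimum of $D(\pi)$ over optimal policies.

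The two expressions agree because the martingale $\mathbb E_\pi[X\mid\mathcal F_t]$ has orthogonal increments. Appendix D shows that
$$D(\pi)\le H\,\mathrm{Var}_\pi(X),\qquad D(\pi)\le B^2\,\mathbb E_\pi\tau,\qquad D(\pi)\le\mathbb E_\pi\tau^3,\tag{1}$$
where the last inequality assumes a constant-rate fallback.

**Policy-dependent Upper Bound.** Our main result is proved in Appendix B.

**Theorem 1.** *Run Algorithm 1 in penalized mode with any $\lambda>0$. With probability at least $1-\delta$, for all policies $\pi$ simultaneously,*
$$\mathrm{Reg}(K;\pi)\le6\lambda K\,D(\pi)+C\,SAL^2\Big(\frac J\lambda+HB\Big).$$

Choosing $\lambda=\min\{1/B,\,L\sqrt{SAJ/(KD)}\}$ gives the following.

**Corollary 1.** *Given $D\ge D^\star$, with probability at least $1-\delta$,*
$$\mathrm{Reg}(K)\le C\big(L\sqrt{SAKDJ}+SAHBL^2\big).$$

**Remark 1 (Comparison with variance-dependent bounds).** Zhang et al. (2024) obtain $\widetilde O(\sqrt{SAHK\,\mathrm{var}}+SAH^2)$. Their var is the smaller of two maxima over policies, each at least the return variance of an optimal policy. Hence $D^\star\le H\,\mathrm{var}$. Corollary 1 drops the maximum over policies and replaces $H$ by the step at which the variance occurs. It requires a bound on $D^\star$, and Theorem 7 shows that this requirement cannot be removed.

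**Interaction-dependent Upper Bound.** Without tuning, the relevant variance is the one the learner encounters:
$$D_K:=\sum_{k=1}^K\mathbb E_{\pi^k}\sum_{h=1}^\tau h\,\mathrm{Var}_{P_{z_h}}(V^\star_{h+1}).$$

**Theorem 2.** *In optimistic mode, with probability at least $1-\delta$,*
$$\mathrm{Reg}(K)=\widetilde O\Big(\min\big\{\sqrt{SA\,D_K}+SAHB,\ \ B\sqrt{SA\,N_{\rm int}}\big\}\Big).$$

The proof is in Appendix C. Since $N_{\rm int}\le HK$, the second bound contains the rate $\widetilde O(\sqrt{SAH^3K})$ for every $K$.

**Moment-dependent Upper Bound.** Abstention also lets the agent avoid the term $SAHB$, by stopping after $\ell$ interactions. The next two results are proved in Appendix D.

**Proposition 1.** *Under the standard scaling, for each integer $\ell\ge1$, each bound below is achieved by an algorithm, with probability at least $1-\delta$ and for all $\pi$ simultaneously.*

*(a) For a constant-rate fallback, $\ \mathrm{Reg}(K;\pi)\le6K\,\mathbb E_\pi\min\{\tau,\tau^3/\ell^2\}+\widetilde O(SA\ell^2)$.*

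*(b) For any fallback, $\ \mathrm{Reg}(K;\pi)\le7KH\,\mathbb E_\pi[\tau]/\ell+\widetilde O(SAH\ell)$.*

*The logarithms involve $\min\{\ell,H\}$ in place of $H$.*

Given $d\ge d^\star$, part (b) yields regret $\widetilde O(H\sqrt{SAKd})$ with no gap term and no additive term. Take $\ell=\lceil\sqrt{Kd/SA}\rceil$ if $Kd\ge SA$, and always abstain otherwise. Part (a) can be made entirely free of $H$, and it leads to the following rates.

**Theorem 3.** *Consider a constant-rate fallback. Suppose that some optimal policy has $\mathbb E\tau^p\le m^p$, for given $p\in[1,3]$ and $m\in[1,H]$. Then an algorithm achieves $\mathrm{Reg}(K)=\widetilde O(\mathfrak R_p)$ with probability at least $1-\delta$, where*
$$\mathfrak R_p:=\min\Big\{Km,\ \ (SA)^{\frac{p-1}{p+1}}(Km^p)^{\frac2{p+1}},\ \ \sqrt{SAKm^pH^{3-p}}\Big\}.$$

Theorem 6 shows that this is tight. Table 2 lists three cases. At $p=3$, the factor $H^3$ of the classical rate becomes the third moment of the optimal episode length.

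**Table 2:** Minimax regret for $K\ge SAm$ and arbitrarily large $H$, up to logarithms.

| Assumption | $\mathbb E\tau\le m$ | $\mathbb E\tau^2\le m^2$ | $\mathbb E\tau^3\le m^3$ |
|---|---|---|---|
| Regret | $Km$ | $(SA)^{1/3}(Km^2)^{2/3}$ | $\sqrt{SAKm^3}$ |

**Remark 2.** Truncation alone does not give these rates. At $p=3$, running a minimax-optimal algorithm for $\ell$ steps gives $\sqrt{SA\ell^3K}+Km^3/\ell^2$, which is at best of order $K^{5/7}$. The additive term of Theorem 1 is also of leading order here, so the usual $S^2$ in that term would cost a factor $\sqrt S$.

**General Model Classes.** Now let the state space be countable, and let each $P_h$ belong to a known finite class $\mathcal P_h$. Write $\mathsf h^2(\mu,\mu')=\sum_s(\sqrt{\mu(s)}-\sqrt{\mu'(s)})^2$. Let $\mathfrak d\ge1$ be an upper bound on
$$\sum_{i=1}^n\ \max_{P',P''\in\mathcal P_h}\frac{\mathsf h^2(P'_{z_i},P''_{z_i})}{1+\sum_{t<i}\mathsf h^2(P'_{z_t},P''_{z_t})}$$
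over all steps $h$, all $n\le K$ and all triples $z_1,\dots,z_n$ at step $h$. This is a Hellinger form of the generalized eluder dimension of Agarwal et al. (2023).

**Theorem 4.** *Let $\beta=\log(2H\max_h|\mathcal P_h|/\delta)$. For every $\lambda>0$ there is an algorithm such that, with probability at least $1-\delta$, for all $\pi$,*
$$\mathrm{Reg}(K;\pi)\le6\lambda K\,D(\pi)+C\,\mathfrak d\beta\Big(\frac J\lambda+HB\Big).$$

The proof, in Appendix E, combines our penalty with the likelihood-based approach of Wang et al. (2025). This algorithm need not be computationally efficient.

## 6 ILLUSTRATIVE EXAMPLES

We use the standard scaling and assume that the agent knows the stated bounds.

**Example 1 (A Steady Policy among Noisy Ones).** Let $G=0$, and suppose that an optimal policy has a deterministic return. Then $D^\star=0$, and the regret is $\widetilde O(SAH^2)$ for every $K$, however small the action gaps are. Other policies can make var of order $H^2$, in which case the bound quoted in Remark 1 is $\sqrt{SAH^3K}$.

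**Example 2 (Long Episodes Decided Early).** Suppose that an optimal policy never abstains, but its first $t$ transitions determine its return. Then $d^\star=H$, which suggests no gain. Yet $D^\star\le tH^2$, so the regret is $\widetilde O(H\sqrt{SAKt}+SAH^2)$.

**Example 3 (Survival in a Good State).** In Example 3 of Anonymous (2026), the fallback has a constant rate. The optimal policy continues only while it remains in a good state, which it does with probability $\rho$ per step. Then $\mathbb E\tau^3\le6/(1-\rho)^3$, and we obtain regret $\widetilde O(\sqrt{SAK/(1-\rho)^3})$. Their bound has a factor $H^{3/2}$ in its leading term.

Suppose instead that survival varies with time and $\mathbb P(\tau\ge h)\le h^{-a}$ for a fixed $a\in(1,3)$. Then $\mathbb E\min\{\tau,\tau^3/\ell^2\}=O(\ell^{1-a})$, and Proposition 1(a) gives regret $\widetilde O((SA)^{\frac{a-1}{a+1}}K^{\frac2{a+1}})$ for $K\ge SA$.

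## 7 REGRET LOWER BOUNDS

Throughout this section, $S\ge16$, $A\ge2$, $K\ge2$ and $H\ge6\log_2S$. All instances have the constant-rate fallback with $r_{\rm abs}=1/2$. The bounds concern expected regret, to which our upper bounds extend by taking $\delta=1/K$. The proofs are in Appendix F.

**Theorem 5 (Variance-dependent Lower Bound).** *Let $0\le D\le H^3$. For every algorithm there is an instance with $D^\star\le D$ on which*
$$\mathbb E\,\mathrm{Reg}(K)\ge c\min\{HK,\ \sqrt{SAKD}+SAH^2\}.$$

**Theorem 6 (Moment-dependent Lower Bound).** *Let $p\in[1,3]$ and $6\log_2S\le m\le H$. For every algorithm there is an instance on which all optimal policies have $\mathbb E\tau^p\le m^p$ and $\mathbb E\,\mathrm{Reg}(K)\ge c\,\mathfrak R_p$.*

**Theorem 7 (Price of Adaptation).** *Let $D\le H^3$ and $SAH^2\le R\le\sqrt{SAKD}$. Suppose that an algorithm has expected regret at most $R$ on every instance with $D^\star=0$. Then it has expected regret at least $c\,SAKD/R$ on some instance with $D^\star\le D$.*

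Theorem 1 with $\lambda=SA/R$ gives regret $\widetilde O(R+SAKD^\star/R)$ on every instance. Varying $\lambda$ therefore traces the optimal trade-off, up to logarithms.

## 8 CONCLUSION

The minimax regret of episodic RL is determined by how much variance an optimal policy has and how late that variance is resolved. Abstention helps by resolving it early and by sparing the learner the exploration of late steps. For constant-rate fallbacks, this makes the third moment of the episode length the threshold for $\sqrt K$ regret.

Our bounds are tight only up to logarithmic factors, and we have assumed known rewards and fallbacks. An efficient version of Theorem 4 for linear MDPs remains open.

## REFERENCES

A. Agarwal, Y. Jin, and T. Zhang. VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*, 2023.

Anonymous. Almost tight regret bounds for reinforcement learning with abstention. Under review at ICLR 2027, 2026.

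M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

L. Chen, H. Luo, and C.-Y. Wei. Minimax regret for stochastic shortest path with adversarial costs and known transition. *COLT*, 2021.

C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 1970.

H. Davidov et al. Knowing when to quit: A principled framework for dynamic abstention in LLM reasoning. arXiv:2604.18419, 2026.

O. D. Domingues, P. Ménard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.

S. Goel, J. Pei, and J. Wang. Learning when to stop: Selective imitation learning under arbitrary dynamics shift. arXiv:2605.09183, 2026.

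T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.

H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. *ICLR*, 2025.

A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

Z. Wang, D. Zhou, J. C. S. Lui, and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. *ICLR*, 2025.

C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.

G. Zamir, V. Boone, M. Zurek, and Y. Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.

A. Zanette and E. Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. *ICML*, 2019.

Z. Zhang, Y. Zhou, and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*, 2020.

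Z. Zhang, X. Ji, and S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.

Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024. arXiv:2307.13586.

Q. Zhao, Q. Di, J. He, H. Zhao, K. Ji, and Q. Gu. Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596, 2026.

R. Zhou, Z. Zhang, and S. S. Du. Sharp variance-dependent bounds in reinforcement learning: Best of both worlds in stochastic and deterministic environments. *ICML*, 2023.

R. Zhou, Z. Zhang, M. Fazel, and S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

## A SUMMARY OF NOTATIONS

A superscript $k$ marks the values used in episode $k$, and $\mathbb E_k$ is the expectation over that episode given the past. We draw in advance an independent i.i.d. sequence of next states for every triple. The distributions $\hat P_{z,b}$ with $2^{b+1}-1\le K$ are then defined and mutually independent, whether or not the batches are ever completed.

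**Reference values.** In optimistic mode, let $Q^\circ=Q^\star$ and $V^\circ=V^\star$. In penalized mode, let $V^\circ_{H+1}=G_{H+1}$ and
$$Q^\circ(z)=r_z+M_{2\eta_h}(P_z,V^\circ_{h+1}),\qquad V_h^\circ(s)=\max\{G_h(s),\max_aQ^\circ(h,s,a)\}.$$
Backward induction gives $G\le V^\circ\le V^\star$ and $Q^\circ\le Q^\star\le B$.

**Admissible parameters.** In penalized mode, the only parameter *admissible* for block $j$ is $\eta=\eta_{2^j}$, and we set $(\theta,\theta')=(\eta,\eta/4)$. In optimistic mode, every $\eta\in\mathcal E$ is admissible, and we set $(\theta,\theta')=(-\eta,-2\eta)$. In both modes there are at most $2K$ admissible parameters, and each satisfies $\mathcal T_h(\hat\mu,n,f)\le M_\theta(\hat\mu,f)+2L/(\eta n)$.

**Surplus.** If episode $k$ plays $z$ at step $h$, set
$$e_h^k(\eta):=\big[Q^k(z)-r_z-M_{\theta'}(P_z,f_{h+1}^k)\big]^+.$$
Set it to zero if there is no interaction at step $h$. By Lemma 5, $e_h^k(\eta)\le B$.

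**Boundary term.** For $1\le j<J$, if episode $k$ arrives at $(2^j,s)$, set
$$\Xi_j^k:=2\big(W_j^k-V^k_{2^j}\big)(s)-\frac1{24J}\big(V^k_{2^j}-V^\circ_{2^j}\big)(s).$$
Set it to zero if the episode ends earlier.

**Potential.** Let $\phi(x)=x+x^2/(4B)$. Then $\phi(x)\ge x$, and $\frac12\le\phi'\le\frac32$ on $[-B,B]$.

**Good event.** Let $\mathcal G$ be the intersection of the events used in Lemmas 3, 4 and 7 and in (6). The failure probabilities sum to at most
$$(4HK+2H+6SAHK^2+H)e^{-L}\le\delta.$$

## B PROOF OF THEOREM 1

*Proof of Theorem 1.* Work on $\mathcal G$. By Lemma 1 and Lemma 7, every $\pi$ satisfies $V_1^\pi(s_1)\le V_1^k(s_1)+6\lambda D(\pi)$. Lemmas 2, 3 and 4 then give
$$\mathrm{Reg}(K;\pi)\le6\lambda KD(\pi)+CL^2\sum_{j<J}\frac{SA2^j+SJ}{\eta_{2^j}}+17SBLJ.$$
Now use $1/\eta_{2^j}\le2^{-j}/\lambda+24B$, $\ \sum_{j<J}2^j\le2H$ and $J^2\le CH$. ∎

### B.1 Decomposition of Regret

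**Lemma 1 (Cost of the Penalty).** *In penalized mode, every policy satisfies $V_1^\pi(s_1)-V_1^\circ(s_1)\le6\lambda D(\pi)$.*

*Proof.* Let $g_h=V_h^\pi-V_h^\circ\in[-B,B]$. Where $\pi$ abstains, and at step $H+1$, we have $g_h\le0$ and hence $\phi(g_h)\le0$. Where $\pi$ plays $z=(h,s,a)$,
$$g_h(s)\le P_zg_{h+1}+2\eta_h\mathrm{Var}_{P_z}(V^\circ_{h+1}).$$
Lemma 8 turns this into
$$\phi(g_h(s))\le P_z\phi(g_{h+1})+6\eta_h\mathrm{Var}_{P_z}(V^\pi_{h+1}).$$
Sum along the trajectory of $\pi$ and take expectations. The claim follows from $\eta_h\le\lambda h$ and $g_1\le\phi(g_1)$. ∎

**Lemma 2 (Decomposition).** *In penalized mode, on the event of Lemma 7,*
$$V_1^k(s_1)-V_1^{\pi^k}(s_1)\le\mathbb E_k\Big[2\sum_he_h^k(\eta_h)+\sum_{j=1}^{J-1}\Xi_j^k\Big].$$

*Proof.* We omit the superscript $k$ and put $\alpha_j=j/(24J)\le1/24$. Suppose that the agent plays $z=(h,s,a)$ with $h\in I_j$. Write $f=f_{h+1}$ and $e=e_h(\eta_h)$. Since $V_h(s)=Q(z)$,
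$$V_h(s)\le r_z+P_zf-\tfrac14\eta_h\mathrm{Var}_{P_z}(f)+e.\tag{2}$$
Since $V_h^\circ(s)\ge Q^\circ(z)$, it follows that
$$(V_h-V_h^\circ)(s)\le P_z(f-V^\circ_{h+1})+e+2\eta_h\mathrm{Var}_{P_z}(V^\circ_{h+1}).$$
By Lemma 8,
$$\phi\big((V_h-V_h^\circ)(s)\big)\le P_z\phi(f-V^\circ_{h+1})+\tfrac32e+6\eta_h\mathrm{Var}_{P_z}(f).\tag{3}$$
Add $\alpha_j$ times (3) to (2). The total coefficient of the variance is nonpositive, so
$$\big[V_h+\alpha_j\phi(V_h-V_h^\circ)\big](s)\le r_z+P_z\big[f+\alpha_j\phi(f-V^\circ_{h+1})\big]+2e.\tag{4}$$

Inside a block $f=V_{h+1}$, so (4) telescopes. On arrival at step $2^j$ we have $W_j\ge V_{2^j}\ge V^\circ_{2^j}$. The bounds $\phi'\le\frac32$ and $\phi(x)\ge x$ give, at the arrival state,
$$\big[W_j+\alpha_{j-1}\phi(W_j-V^\circ_{2^j})\big]-\big[V_{2^j}+\alpha_j\phi(V_{2^j}-V^\circ_{2^j})\big]\le\Xi_j.$$

Where the agent abstains, $V_h=G_h\le V_h^\circ\le V_h$, so the bracket on the left of (4) equals $G_h$. At $h=H$, the bracket on the right equals $G_{H+1}$. At $h=1$, the left side is $V_1(s_1)$ because $\alpha_0=0$. Summing along the episode and taking $\mathbb E_k$ proves the lemma. ∎

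### B.2 Bounding the Decomposition Terms

Both lemmas hold in both modes. The first shows that a block pays for its own size, however large the later blocks are.

**Lemma 3 (Surplus of a Block).** *Fix $j$ and an admissible $\eta$. With probability at least $1-2e^{-L}$,*
$$\sum_k\mathbb E_k\sum_{h\in I_j}e_h^k(\eta)\le\frac{CL^2(SA2^j+SJ)}\eta.$$

*Proof.* **Step 1: Encode the updates.** The values $Q$ of block $j$ change only in sweeps of that block. Each such sweep is triggered by one of two events:

- a specified triple of the block moves to its next batch;
- a specified entry $W_{j+1}(s)$ is set to a specified multiple of $B/K$.

Call the ordered list of these events the *script* of the block. Each triple has at most $\log_2(K+1)$ batches, and each entry is posted at most $1+2\gamma^{-1}\log K$ times. A script therefore has length at most
$$\Lambda:=\lceil400(SA2^j+SJ)L\rceil.$$
There are at most $(SAH+S(K+1)+1)^\Lambda\le e^{C\Lambda L}$ scripts.

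**Step 2: Analyze a fixed script.** Fix a script $\omega$ and execute its sweeps on the pre-drawn batches. For $h\in I_j$, let $f_{h+1}^{\omega,t}$ be the continuation value after $t\ge0$ events. It is a function of the batches at steps of $I_j$ later than $h$, and of no other randomness. For a triple $z$ at step $h$, define
$$\xi_{z,b}^\omega:=\max_t\ \eta2^b\Big[M_\theta(\hat P_{z,b},f_{h+1}^{\omega,t})-M_{\theta'}(P_z,f_{h+1}^{\omega,t})\Big]^+.$$

Condition on all batches at steps later than $h$. This fixes the functions $f_{h+1}^{\omega,t}$ and the variables $\xi^\omega$ of later steps. The variables $\xi^\omega_{z,b}$ of step $h$ become independent. By Lemma 6, each term $Y$ of the maximum satisfies $\mathbb P(Y>2u)\le3e^{-u}$, so
$$\mathbb Ee^{Y/4}\le1+\int_0^\infty\tfrac12e^{u/2}\cdot3e^{-u}\,du=4.$$
The conditional expectation of $\exp(\xi_{z,b}^\omega/4)$ is thus at most $4(\Lambda+1)$.

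The block has at most $\Lambda$ pairs $(z,b)$. Integrating out its steps in increasing order gives
$$\mathbb E\exp\Big(\tfrac14\sum_{z,b}\xi_{z,b}^\omega\Big)\le(4\Lambda+4)^\Lambda\le e^{C\Lambda L}.$$

**Step 3: Pass to the realized script.** By Markov's inequality and a union bound, with probability at least $1-e^{-L}$, every script satisfies $\sum_{z,b}\xi_{z,b}^\omega\le C\Lambda L$. This includes the realized script $\omega$, however it depends on the data.

Suppose that episode $k$ plays $z$ while batch $b$ is current. The latest sweep of the block ensured that $Q^k(z)\le r_z+\mathcal T_h(\hat P_{z,b},2^b,f^k_{h+1})$, and $f^k_{h+1}$ is one of the functions $f^{\omega,t}_{h+1}$. Hence
$$e_h^k(\eta)\le\frac{\xi^\omega_{z,b}+2L}{\eta2^b}.$$
Batch $b$ is current for at most $2^{b+1}$ visits. The first visit to a triple contributes at most $B\le1/\eta$. Therefore
$$\sum_k\sum_{h\in I_j}e_h^k(\eta)\le\frac{SA2^j}\eta+\frac2\eta\sum_{z,b}(\xi^\omega_{z,b}+2L)\le\frac{C\Lambda L}\eta.$$
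Lemma 9, with range $2^jB\le2^j/\eta$, converts this into the stated bound. ∎

The next lemma bounds the cost of using out-of-date posted values.

**Lemma 4 (Boundary Terms).** *Fix $1\le j<J$. On the event of Lemma 7, outside a further event of probability $2e^{-L}$,*
$$\sum_k\mathbb E_k\Xi_j^k\le17SBL.$$

*Proof.* Fix $s$. Let $x_i$ be the value of $(V_{2^j}-V^\circ_{2^j})(s)$ at the $i$-th arrival at $(2^j,s)$, with $x_i=0$ after the last arrival. This sequence is nonincreasing and lies in $[0,B]$.

At the first arrival, $W_j-V_{2^j}\le B$. At an arrival numbered $i\in(i_u,i_{u+1}]$,
$$(W_j-V_{2^j})(s)\le x_{i_u}-x_{i_{u+1}}+B/K.$$
There are at most $\gamma i_u+1$ such arrivals. With $i_0=0$, summation by parts gives
$$\sum_ui_u(x_{i_u}-x_{i_{u+1}})=\sum_u(i_u-i_{u-1})x_{i_u}\le\sum_ix_i.$$
The sum of $W_j-V_{2^j}$ over all arrivals at $(2^j,s)$ is therefore at most $3B+\gamma\sum_ix_i$.

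Let $Y_k$ and $Z_k$ be the values of $W^k_j-V^k_{2^j}$ and $(V^k_{2^j}-V^\circ_{2^j})^+$ at the arrival in episode $k$, or zero if there is none. Summing over $s$ gives $\sum_kY_k\le3SB+\gamma\sum_kZ_k$. Applying Lemma 9 to both sequences,
$$2\sum_k\mathbb E_kY_k\le12SB+(4+8\gamma)BL+8\gamma\sum_k\mathbb E_kZ_k.$$
Since $8\gamma=1/(24J)$, this proves the claim. ∎

### B.3 Auxiliary Lemmas

**Lemma 5 (Monotonicity).** *If $|\eta|\le1/(2B)$, then $M_\eta(\mu,f)$ is nondecreasing in $f$ among functions with values in $[0,B]$. In particular, it is nonnegative.*

*Proof.* Its derivative in the coordinate $f(s)$ is $\mu(s)\big(1-2\eta(f(s)-\mu f)\big)\ge0$. ∎

**Lemma 6 (Concentration).** *Fix $f$ with values in $[0,B]$, and let $0<\eta\le\bar\eta$. Let $\hat\mu$ be the empirical distribution of $n$ independent draws from $\mu$. Each of the following exceeds $2u/(\eta n)$ with probability at most $3e^{-u}$:*

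1. $M_{2\eta}(\mu,f)-M_\eta(\hat\mu,f)$;
2. $M_\eta(\hat\mu,f)-M_{\eta/4}(\mu,f)$;
3. $M_{-\eta}(\hat\mu,f)-M_{-2\eta}(\mu,f)$;
4. $M_{-\eta/4}(\mu,f)-M_{-\eta}(\hat\mu,f)$.

*Proof.* Put $x=\eta(f-\mu f)$, $y=x-x^2$ and $v=\mu(x^2)=\eta^2\mathrm{Var}_\mu(f)$. Then
$$\eta\big(M_\eta(\hat\mu,f)-\mu f\big)=\hat\mu y+(\hat\mu x)^2.$$
Since $|x|\le1/24$, we have $e^{\pm y}\le1\pm y+0.6y^2\le1\pm y+\frac34x^2$. Hence $\mu(e^{-y})\le e^{2v}$ and $\mu(e^y)\le e^{-v/4}$. By Markov's inequality, each of
$$\hat\mu y\ge-2v-u/n,\qquad\hat\mu y\le-v/4+u/n$$
fails with probability at most $e^{-u}$. The first gives item 1. Hoeffding's inequality gives $\mathbb P((\hat\mu x)^2>u/n)\le2e^{-2u}$, which together with the second gives item 2. Items 3 and 4 are items 1 and 2 applied to $B-f$. ∎

**Lemma 7 (Domination of the Reference Values).** *With probability at least $1-6SAHK^2e^{-L}$, at all times $Q\ge Q^\circ$, $V\ge V^\circ$ and $W_j\ge V^\circ_{2^j}$.*

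*Proof.* Apply Lemma 6 with $u=L$ and $f=V^\circ_{h+1}$, using item 1 in penalized mode and item 4 in optimistic mode. A union bound over triples, batches and admissible parameters gives
$$r_z+\mathcal T_h(\hat P_{z,b},2^b,V^\circ_{h+1})\ge Q^\circ(z)\quad\text{for all }z,b.$$
The claimed inequalities hold initially. Each assignment in a sweep preserves them by Lemma 5. Each posting preserves them because it rounds up. ∎

**Lemma 8 (Exchange of Variances).** *Let $x$ and the values of $g$ lie in $[-B,B]$. Let $e\ge0$ and $0<\eta\le\bar\eta$, and let $U,U'$ be functions with $U-U'=\pm g$. If $x\le\mu g+e+2\eta\mathrm{Var}_\mu(U')$, then*
$$\phi(x)\le\mu\phi(g)+\tfrac32e+6\eta\mathrm{Var}_\mu(U).$$

*Proof.* We have $\mathrm{Var}_\mu(U')\le2\mathrm{Var}_\mu(U)+2\mathrm{Var}_\mu(g)$. Since $0\le\phi'\le\frac32$ on $[-B,B]$,
$$\phi(x)\le\phi(\mu g)+\tfrac32e+6\eta\mathrm{Var}_\mu(U)+6\eta\mathrm{Var}_\mu(g).$$
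Finally, $\phi(\mu g)=\mu\phi(g)-\mathrm{Var}_\mu(g)/(4B)$ and $6\eta\le1/(4B)$. ∎

**Lemma 9 (Realized and Expected Sums).** *Let $Y_k\in[0,w]$ be determined by the first $k$ episodes. Each of the following fails with probability at most $e^{-L}$:*
$$\sum_k\mathbb E_kY_k\le2\sum_kY_k+2wL,\qquad\sum_kY_k\le2\sum_k\mathbb E_kY_k+2wL.$$

*Proof.* On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. Hence $\exp(\sum_k(\frac12\mathbb E_kY_k-Y_k)/w)$ and $\exp(\sum_k(Y_k-2\mathbb E_kY_k)/w)$ have expectation at most one. Apply Markov's inequality. ∎

**Lemma 10 (Remaining Variance).** *For any policy $\pi$, any step $t$ and $U\in\{V^\pi,V^\star\}$,*
$$\mathbb E_\pi\sum_{h=t}^\tau\mathrm{Var}_{P_{z_h}}(U_{h+1})\le B^2\,\mathbb P_\pi(\tau\ge t).$$

*Proof.* Rewards are nonnegative, so $U_h(s_h)\ge P_{z_h}U_{h+1}$ at every interaction. Thus
$$\mathrm{Var}_{P_{z_h}}(U_{h+1})\le P_{z_h}\big[(B-U_{h+1})^2\big]-(B-U_h(s_h))^2.$$
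On $\{\tau\ge t\}$, the right side telescopes in expectation to at most $B^2$. ∎

## C PROOF OF THEOREM 2

Work on $\mathcal G$. Where the agent abstains, $V^k=G\le V^\star\le V^k$, so abstention is optimal there and $V^k=V^\star$. The regret of an episode is therefore the expected sum of $\mathrm{gap}(z)=V_h^\star(s)-Q^\star(z)$ over its interactions.

Suppose that the agent plays $z=(h,s,a)$ with $h\in I_j$, and let $f=f^k_{h+1}$. For every $\eta\in\mathcal E$,
$$(V^k_h-V_h^\star)(s)+\mathrm{gap}(z)\le P_z(f-V^\star_{h+1})+e_h^k(\eta)+2\eta\mathrm{Var}_{P_z}(f).$$
The left side lies in $[0,B]$, where $\phi'\ge1$. Lemma 8 gives
$$\phi\big((V_h^k-V_h^\star)(s)\big)+\mathrm{gap}(z)\le P_z\phi(f-V^\star_{h+1})+\tfrac32e_h^k(\eta)+6\eta\mathrm{Var}_{P_z}(V^\star_{h+1}).\tag{5}$$
Multiply (5) by $w_j=1+j/J\in[1,2]$. On arrival at step $2^j$,
$$w_{j-1}\phi(W^k_j-V^\star_{2^j})-w_j\phi(V^k_{2^j}-V^\star_{2^j})\le3(W_j^k-V^k_{2^j})-\frac{V^k_{2^j}-V^\star_{2^j}}J\le\tfrac32\Xi_j^k.$$

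Define
$$\Sigma_j=\sum_k\mathbb E_k\sum_{h\in I_j,\,h\le\tau}\mathrm{Var}_{P_{z_h}}(V^\star_{h+1}),\qquad K_j=\sum_k\mathbb P_{\pi^k}(\tau\ge2^j).$$
Note that $K_J=0$. At most $2^{-j}N_{\rm int}$ episodes have $\tau\ge2^j$. Lemmas 10 and 9 give
$$\Sigma_j\le B^2K_j,\qquad K_j\le2^{1-j}N_{\rm int}+2L.\tag{6}$$

Fix $J'\in\{0,\dots,J\}$ and telescope the weighted inequalities (5), stopping just before any interaction at step $2^{J'}$. At that point the weighted potential is at most $\frac52B$, and the expected remaining gaps sum to at most $B$. Lemma 3 holds for all $\eta\in\mathcal E$ on $\mathcal G$, so we may choose $\eta$ separately for each block. With Lemma 4, we obtain
$$\mathrm{Reg}(K)\le\sum_{j<J'}\min_{\eta\in\mathcal E}\Big\{\frac{\widetilde O(SA2^j)}\eta+12\eta\Sigma_j\Big\}+4BK_{J'}.$$
Here the boundary term at step $2^{j+1}$ is absorbed in the term of block $j$, using $B\le1/\eta$.

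Since $\Sigma_j\le B^2K$, the balancing value $\sqrt{SA2^j/\Sigma_j}$ is at least the smallest element of $\mathcal E$. Consequently
$$\mathrm{Reg}(K)\le\sum_{j<J'}\widetilde O\Big(\sqrt{SA2^j\Sigma_j}+SA2^jB\Big)+4BK_{J'}.\tag{7}$$
Taking $J'=J$ and using $2^j\Sigma_j\le D_K$ proves the first bound.

For the second, write $N=N_{\rm int}$. If $N=0$, every episode abstains at once and the regret is zero. Otherwise take the largest $J'\le J$ with $2^{J'}\le\max\{1,\sqrt{N/SA}\}$. For $j<J'$ we have $SA2^j\le\sqrt{SAN}$, and (6) gives $2^j\Sigma_j=\widetilde O(B^2N)$. Also $K_{J'}\le4\sqrt{SAN}+2L$. Every term of (7) is thus $\widetilde O(B\sqrt{SAN})$. ∎

## D PROOFS OF PROPOSITION 1 AND THEOREM 3

*Proof of (1).* The first inequality follows from $\mathbb E\,\mathrm{Var}(X\mid\mathcal F_t)\le\mathrm{Var}(X)$. The second follows by summing Lemma 10 over $t$. For a constant-rate fallback,
$$X=Hr_{\rm abs}+\sum_{h\le\tau}(r_{z_h}-r_{\rm abs}).\tag{8}$$
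The terms with $h<t$ are determined by $\mathcal F_t$. The sum of the others has absolute value at most $(\tau-t+1)^+$. Hence $D(\pi)\le\mathbb E_\pi\sum_{t\le\tau}(\tau-t+1)^2\le\mathbb E_\pi\tau^3$. ∎

*Proof of Proposition 1.* Let $H'=\min\{\ell,H\}$. Run the penalized mode on the first $H'$ steps and abstain afterwards. Let $\pi'$ be $\pi$ truncated in the same way, so that it makes $\min\{\tau,\ell\}$ interactions.

(a) Subtract the constant $(H-H')r_{\rm abs}$ from all returns. The truncated problem then has a constant-rate fallback and horizon $H'$, so we may take $B=H'$. By (8), truncation costs at most $\mathbb E_\pi(\tau-\ell)^+$ per episode. Apply Theorem 1 to $\pi'$ with $\lambda=\ell^{-2}$. The claim follows from (1) and
$$6\min\{\tau,\ell\}^3/\ell^2+(\tau-\ell)^+\le6\min\{\tau,\tau^3/\ell^2\}.$$

(b) Use the terminal payoff $G_{H'+1}$, with $B=H$ and $\lambda=1/(\ell H)$. Truncation costs at most $H\,\mathbb P_\pi(\tau>\ell)\le H\,\mathbb E_\pi[\tau]/\ell$ per episode. Also $D(\pi')\le H^2\mathbb E_\pi\tau$ by (1). Apply Theorem 1. ∎

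*Proof of Theorem 3.* By (8), always abstaining has regret at most $Km$. This is the smallest term of $\mathfrak R_p$ when $K<SA$, so assume $K\ge SA$. For $\tau\le H$,
$$\min\{\tau,\tau^3/\ell^2\}\le\tau^p\min\{\ell,H\}^{3-p}/\ell^2.$$
Proposition 1(a) therefore gives
$$\mathrm{Reg}(K)\le6Km^p\min\{\ell,H\}^{3-p}\ell^{-2}+\widetilde O(SA\ell^2).$$
The choice $\ell=\lceil(Km^p/SA)^{1/(p+1)}\rceil$ yields the second term of $\mathfrak R_p$. The choice $\ell=\lceil(Km^pH^{3-p}/SA)^{1/4}\rceil$ yields the third. The agent uses whichever of the three options has the smallest bound. ∎

## E PROOF OF THEOREM 4

Let $\mathcal L_h^k(P')$ be the log-likelihood of the step-$h$ transitions observed before episode $k$. Let $\mathcal P_h^k$ contain the members of $\mathcal P_h$ whose log-likelihood is within $2\beta$ of the maximum. With $\eta_h$ as in penalized mode and $V^k_{H+1}=G_{H+1}$, the algorithm computes
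$$Q^k(z)=\min\Big\{B,\ r_z+\max_{P'\in\mathcal P_h^k}M_{2\eta_h}(P'_z,V^k_{h+1})\Big\}.$$
It defines $V_h^k$ and acts as in Algorithm 1.

For each $P'\in\mathcal P_h$ we have $\sum_s\sqrt{P_z(s)P'_z(s)}\le\exp(-\mathsf h^2(P_z,P_z')/2)$. So the exponential of half the left side of (9) below is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta/2$, for all $h$, $k$ and $P'$,
$$\mathcal L_h^k(P')-\mathcal L_h^k(P_h)+\sum_{z}\mathsf h^2(P_z,P'_z)\le2\beta.\tag{9}$$
The sum runs over the step-$h$ interactions before episode $k$.

Inequality (9) has two consequences. First, $P_h\in\mathcal P_h^k$, so Lemma 5 and backward induction give $V^k\ge V^\circ$ for the penalized reference values. Second, the sum in (9) is at most $4\beta$ for every $P'\in\mathcal P_h^k$.

For any two distributions,
$$\mu-\mu'=2\sqrt{\mu'}(\sqrt\mu-\sqrt{\mu'})+(\sqrt\mu-\sqrt{\mu'})^2.$$
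Multiply by $f-\mu'f$, sum over states and use Cauchy–Schwarz. For $f$ with values in $[0,B]$ and $\eta\le\bar\eta$, this gives
$$|\mu f-\mu'f|\le2\,\mathsf h(\mu,\mu')\sqrt{\mathrm{Var}_{\mu'}(f)}+B\,\mathsf h^2(\mu,\mu')\le2\eta\mathrm{Var}_{\mu'}(f)+\frac{\mathsf h^2(\mu,\mu')}\eta.$$
If episode $k$ plays $z$ at step $h$, it follows that
$$e_h^k:=[Q^k(z)-r_z-P_zV^k_{h+1}]^+\le\max_{P'\in\mathcal P_h^k}\frac{\mathsf h^2(P_z,P'_z)}{\eta_h}.$$
By the definition of $\mathfrak d$, we have $\sum_ke_h^k\le(1+4\beta)\mathfrak d/\eta_h$.

Telescoping gives $V_1^k(s_1)-V_1^{\pi^k}(s_1)\le\mathbb E_k\sum_he_h^k$. Apply Lemma 9 with range $HB$ and with $\beta$ in place of $L$, which fails with probability at most $\delta/2$. Lemma 1 and $\sum_h1/\eta_h\le J/\lambda+24HB$ complete the proof. ∎

## F PROOFS OF THE LOWER BOUNDS

### F.1 Construction of Hard MDP Instances

Fix an integer $\ell\in[\log_2S,H/3]$, an entry probability $q\in(0,1]$ and $\varepsilon\in(0,1/4]$. The states are $s_1$, two absorbing states $s_g$ and $s_b$, and a complete binary tree with $\nu=2^{\lfloor\log_2((S-2)/2)\rfloor}\ge S/8$ leaves. Any further states are unreachable.

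**Transitions.**

- At step 1, every base action leads to the root with probability $q$ and to $s_b$ otherwise.
- At internal nodes, actions move deterministically to a child, and both children are available. Every leaf can be reached by step $\ell+1$.
- At a leaf during steps $\ell<h\le2\ell$, one action stays in place. The other $A-1$ actions are *gambles*, which lead to $s_g$ or $s_b$. At all other steps, every action at a leaf stays in place.

Let $\mathcal C$ be the set of gamble triples. Then $8\le SA\ell/16\le|\mathcal C|\le SA\ell$. In the instance $\mathcal M_0$, every gamble leads to $s_g$ with probability $1/2$. For $z\in\mathcal C$, the instance $\mathcal M_z$ raises this probability to $1/2+\varepsilon$ at $z$ only.

**Rewards.** By (8), it suffices to specify the excess reward $r-\frac12$. It equals

- $-\frac{(1+\varepsilon)\ell}{4(\ell-1)}$ at tree states during steps $2\le h\le\ell$;
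- $+\frac12$ at $s_g$ during steps $2\ell<h\le3\ell$;
- $-\frac12$ at $s_b$, and at every state after step $3\ell$;
- $0$ otherwise.

Since $\ell\ge4$, all rewards lie in $[0,1]$. They are the same throughout the family.

**Properties.** An episode that gambles first pays a fee of $(1+\varepsilon)\ell/4$ and can then win $\ell/2$. Its expected excess return is at most $-\varepsilon\ell/4$ for a fair gamble and at most $\varepsilon\ell/4$ for the favorable one. The latter value is attainable. An episode without a gamble has excess return at most zero.

In $\mathcal M_0$, immediate abstention is therefore optimal, and $D^\star=0$. In $\mathcal M_z$, the optimal excess value is $q\varepsilon\ell/4$. Every optimal policy has $\tau=1$ if entry fails and $\tau\le3\ell$ otherwise. Its only random transitions are the entry and the gamble. Hence in $\mathcal M_z$,
$$\mathbb E\tau^p\le1+q(3\ell)^p,\qquad D^\star\le q\Big(\frac{\varepsilon\ell}4\Big)^2+2\ell\cdot q\frac{\ell^2}{16}\le q\ell^3.\tag{10}$$

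Let $T_z$ count the plays of $z$ in $K$ episodes, and let $T=\sum_{z\in\mathcal C}T_z$. With subscripts denoting the instance,
$$\mathbb E_0\mathrm{Reg}(K)\ge\frac{\varepsilon\ell}4\mathbb E_0T,\qquad\mathbb E_z\mathrm{Reg}(K)\ge\frac{\varepsilon\ell}4(qK-\mathbb E_zT_z).\tag{11}$$

### F.2 Auxiliary Lemma

**Lemma 11.** *If $qK\ge1$ and $\varepsilon^2\mathbb E_0T\le|\mathcal C|/12$, then some $z\in\mathcal C$ has $\mathbb E_z\mathrm{Reg}(K)\ge\varepsilon\ell qK/16$.*

*Proof.* Draw the $K$ entry coins in advance and let $N$ be the number of successes. Then $T\le N$, $\mathbb EN=qK$ and $\mathbb EN^2\le2(qK)^2$. Choose $z$ with $\mathbb E_0T_z\le\mathbb E_0T/|\mathcal C|\le qK/8$.

The divergence between Bernoulli laws with means $\frac12$ and $\frac12+\varepsilon$ is $-\frac12\log(1-4\varepsilon^2)\le3\varepsilon^2$. Given the coins, the chain rule bounds the divergence between the transcripts under $\mathcal M_0$ and $\mathcal M_z$ by $3\varepsilon^2\mathbb E_0[T_z\mid\text{coins}]$. Apply Pinsker's inequality given the coins, and then Cauchy–Schwarz:
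$$\mathbb E_zT_z\le\mathbb E_0T_z+\sqrt{\mathbb EN^2\cdot\tfrac32\varepsilon^2\,\mathbb E_0T_z}\le\frac{qK}8+\frac{qK}2.$$
Substitute this into (11). ∎

Since $\mathbb E_0T\le qK$, the choice $\varepsilon=\frac14\min\{1,\sqrt{|\mathcal C|/(qK)}\}$ always meets the second hypothesis. Whenever $qK\ge1$, we thus have
$$\max_z\mathbb E_z\mathrm{Reg}(K)\ge c\min\big\{q\ell K,\ \sqrt{SAKq\ell^3}\big\}.\tag{12}$$

### F.3 Proofs of Theorems 5–7

*Proof of Theorem 5.* Take $\ell=\lfloor H/3\rfloor\ge H/6$. Suppose first that $\sqrt{SAKD}\ge SAH^2$, and set $q=D/H^3$. Then $qK\ge SAH$, and $D^\star\le D$ by (10). Inequality (12) gives regret at least $c\sqrt{SAKD}$.

In the remaining case it suffices to prove the bound $cH\min\{K,SAH\}$ with $D^\star=0$. Take $q=1$ and remove the fee. Let every gamble fail, except for one gamble $z$ that surely succeeds. This instance is deterministic.

Put $K'=\min\{K,\lfloor|\mathcal C|/2\rfloor\}$. When all gambles fail, some $z$ remains untried during the first $K'$ episodes with probability at least $1/2$. This probability is the same when $z$ is the successful gamble, because the two instances agree until $z$ is tried. Every episode has excess return at most the optimum $\ell/2$, and at most zero if it does not try $z$. The expected regret is therefore at least $K'\ell/4$. ∎

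*Proof of Theorem 6.* Put
$$\ell_p=(Km^p/SA)^{1/(p+1)},\qquad x=\min\{H,\max\{m,\ell_p\}\},\qquad\ell=\lfloor x/3\rfloor,\qquad q=\tfrac12(m/x)^p.$$
Then $\ell\ge x/6\ge\log_2S$. By (10), $\mathbb E\tau^p\le1+m^p/2\le m^p$.

We also have $qK\ge1$. Indeed, $qK=K/2$ if $x=m$, and otherwise $x\le\ell_p$ and $qK\ge SA\ell_p/2$. By (12), the regret on some instance is at least
$$c\min\big\{Km^px^{1-p},\ \sqrt{SAKm^px^{3-p}}\big\}.$$
This minimum equals the first term of $\mathfrak R_p$ if $\ell_p\le m$, the second if $m\le\ell_p\le H$, and the third if $\ell_p\ge H$. ∎

*Proof of Theorem 7.* Take $\ell=\lfloor H/3\rfloor$, $q=D/H^3$ and $\varepsilon=|\mathcal C|\ell/(48R)$. The assumptions on $R$ give $\varepsilon\le1/4$ and $qK\ge SAH$.

The instance $\mathcal M_0$ has $D^\star=0$, so (11) gives $\mathbb E_0T\le4R/(\varepsilon\ell)$. Hence $\varepsilon^2\mathbb E_0T\le|\mathcal C|/12$. By Lemma 11 and (10), some instance with $D^\star\le D$ has expected regret at least
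$$\frac{|\mathcal C|\,\ell^2qK}{768R}\ge c\,\frac{SAKD}R.\qquad∎$$
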